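# Ripple Search: Order-Optimal Beam Alignment with Unimodal Codebooks in Line-of-Sight Channels with Independent Shadowing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Millimeter wave (mmWave) links need beam alignment. Bandit algorithms such as UB3 accelerate it by using the unimodality of the mean received signal strength (RSS) in the beam index. We ask how far this approach can go when both the algorithm and the codebook are optimized. The model has $K$ antennas, one line-of-sight path in a $60^\circ$ sector, a fixed per-antenna SNR, and log-normal shadowing that is independent across slots. The goal is a beam of gain at least $K/3$.

For large $K$, we determine the least budget over all unimodal codebooks up to constant factors, for every fixed number $r$ of phases and every error probability $\delta\le1/2$. At fixed $\delta$, it is of order $(\log K)^{1/(1-(2/3)^r)}$. The best error exponent is of order $(\log K)^{-2/r}$, so no fixed number of phases makes it independent of $K$. With unlimited adaptivity, the budget is of order $\log(K/\delta)$. The lower bounds hold for codebooks of any size. The matching construction has $K$ beams and uses amplitude control. Each of its beams keeps at least 95% of the gain of the corresponding DFT beam.

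**Index Terms:** mmWave, unimodal bandits, fixed budget, codebook design, lower bounds

## I. Introduction

A mmWave base station (BS) overcomes path loss by transmitting through a narrow beam. Before sending data, it must find a beam that points at the user. The search takes place during initial access, which has a fixed number of slots and few opportunities for feedback.

Ghosh, Rahman, Hanawal and Zlatanov [1] treat this search as fixed-budget best arm identification. They use the discrete Fourier transform (DFT) codebook and exploit the unimodality of its mean RSS in a line-of-sight (LOS) channel. Their algorithm UB3 runs in $\Theta(\log K)$ phases. Its error bound is $O(\log K\,e^{-cTD_L^2})$, where $T$ is the budget and $D_L$ is the smallest gap between neighbouring beams. They conclude that the error exponent does not depend on the number of beams.

On a physical array, however, $D_L$ depends on $K$. At fixed per-antenna SNR, every unimodal codebook of $K$ beams has $D_L=O(1/K)$ in some direction (Section V). Moreover, the codebook is chosen by the designer, who can shape the RSS profile so that it reveals the user's direction. Hard instances for abstract unimodal bandits do not constrain such a designer.

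We therefore ask for the best performance of *any algorithm on any unimodal codebook*. For one LOS path in a $60^\circ$ sector, fixed SNR, independent log-normal shadowing, target gain $K/3$ and large $K$, the answer has the following order.

| Phases | Least budget at fixed error probability | Best error exponent |
|---|---|---|
| 1 | $(\log K)^3$ | $(\log K)^{-2}$ |
| 2 | $(\log K)^{9/5}$ | $(\log K)^{-1}$ |
| 3 | $(\log K)^{27/19}$ | $(\log K)^{-2/3}$ |
| fixed $r$ | $(\log K)^{1/(1-(2/3)^r)}$ | $(\log K)^{-2/r}$ |
| unlimited | $\log K$ | $1$ |

A unimodal profile can carry much information only if it spans many decibels. Energy conservation allows the probed beams such a span only once the user has been partly located. Each phase thus creates the dynamic range that the next one uses.

Our contributions in this model are as follows.

- We construct a unimodal codebook close to the DFT codebook, and an algorithm for it named *Ripple Search* (Section III). The construction needs amplitude control.
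- We prove a matching lower bound for all unimodal codebooks, and for codebooks with a bounded number of modes (Section IV). For fixed $r$ and for unlimited adaptivity, the bounds match up to constants for every $\delta\le1/2$.
- We show that unimodality has a cost (Section V). In one phase, it multiplies the budget by at least order $\log^2K$.

### A. Related Work

Unimodality was used for beam alignment in [2], [3] before UB3. The later paper [4] gives fixed-budget bounds in terms of neighbouring gaps. Poiani et al. [5] show that flat unimodal instances force a fixed-confidence cost linear in $K$. Balagopalan et al. [6] improve fixed-budget guarantees by a reduction to fixed confidence. These bounds take the arm means as given and do not optimize over the profiles that an array can produce.

Logarithmic training overhead is known for hierarchical beams [7] and for hashed or coded beams [8], [9], under other channel assumptions. Assigning a codeword to each direction is the idea of coded beam training. Our construction does this while keeping the profile unimodal.

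The closest constrained design problem is that of Khalili et al. [10], [11]. They require each beam to cover one angular interval and study noiseless binary feedback. Their constraint fixes the beam and varies the angle, whereas the constraint of [1] fixes the angle and varies the beam.

Our lower bound borrows the round-by-round induction of Price and Woodruff [12] for sparse recovery, in which the information gathered so far limits the next SNR. We combine it with the entropy of monotone functions [13] and a covering bound on information in the style of Yang and Barron [14]. Our fully adaptive policy uses the noisy search of Feige et al. [15]. To our knowledge, the trade-off in the table is new.

## II. Problem Setup

### A. System Model

The BS has a uniform linear array of $K$ antennas at half-wavelength spacing, and the receiver is omnidirectional. Write the spatial angle as $v=2x/K-1$. The user lies in the sector $|v|\le1/2$, that is, $x\in X=[K/4,3K/4]$. The direction $x$ need not be an integer.

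The steering vector is $a(x)=(e^{\mathrm i\pi nv})_{n=0}^{K-1}$. A *beam* is a vector $b\in\mathbb C^K$ with $\|b\|_2\le1$. A *codebook* is a finite ordered list of beams $b_k$, with gains $p_k(x)=|a(x)^Hb_k|^2$. The vectors $a(j)/\sqrt K$, $1\le j\le K$, are orthonormal, so

$$\sum_{j=1}^Kp_k(j)\le K.\tag{1}$$

These vectors form the DFT codebook. Its $j$th beam has gain $Kw_j(x)$, where

$$w_j(x)=\frac{\sin^2\pi(x-j)}{K^2\sin^2(\pi(x-j)/K)},\qquad \sum_{j=1}^K w_j(x)=1.$$

For $x\in X$ and $j_0=\lfloor x\rfloor$,

$$w_j(x)\le\frac{C\sin^2\pi x}{(x-j)^2}\ \ (j\ne x),\qquad \max_jw_j(x)\ge\frac4{\pi^2},\qquad w_{j_0}(x)+w_{j_0+1}(x)\ge\frac23.\tag{2}$$

The first bound uses $|x-j|\le3K/4$. The others follow from $w_j(x)\ge\operatorname{sinc}^2(x-j)$. Indeed, these squared sincs sum to one over $j\in\mathbb Z$, and all but the two nearest contribute at most $2\pi^{-2}\sum_{i\ge1}i^{-2}=1/3$.

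### B. Channel Model

We take the LOS signal model of [1], with the log-normal shadowing used in its simulations. As in [1], fluctuations are independent across slots. Using beam $k_t$ in slot $t$ gives the RSS

$$Y_t=\Big|\sqrt{\gamma G_t\,p_{k_t}(x)}+Z_t\Big|^2,\qquad \log G_t\sim N(0,\sigma^2),\quad Z_t\sim CN(0,1).$$

All $G_t$ and $Z_t$ are independent. The per-antenna SNR $\gamma>0$ and the spread $\sigma>0$ are fixed and known. The mean RSS is an increasing affine function of $p_k(x)$.

**Definition 1 (Unimodality).** A sequence is *unimodal* if it is nondecreasing and then nonincreasing. It is *$M$-modal* if it splits into at most $M$ consecutive unimodal pieces. A codebook is *unimodal* if $k\mapsto p_k(x)$ is unimodal for every $x\in X$.

### C. Problem Formulation

An *$r$-phase policy* chooses, at the start of each of $r$ phases, a list of beams to probe. The list may contain repetitions and may depend on earlier phases and on private randomness. After at most $T$ slots in total, the policy outputs a beam $\hat k$. We write $r=\infty$ when the number of phases is unrestricted.

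Let $T_r(K,\delta)$ be the least $T$ for which some unimodal codebook and some $r$-phase policy satisfy

$$\sup_{x\in X}\ \mathbb P_x\big(p_{\hat k}(x)<K/3\big)\le\delta.$$

**Remark 1.** We use a gain criterion because the two best beams can be arbitrarily close to a tie. Our lower bound also applies to exact best beam identification, provided the best beam always has gain at least $\sqrt K$.

Throughout, $\Lambda=\log K$ and $\ell=\log(1/\delta)$, with $0<\delta\le1/2$. A *schedule* is a real sequence $1=q_0\le q_1\le\dots\le q_r=\Lambda$. Define

$$\Psi(q)=\max_{1\le s\le r}\Big(\frac{q_s}{q_{s-1}}\Big)^2(q_s+\ell),\qquad \Psi_r=\min_q\Psi(q).$$

The positive constants $c,C,K_0$ may depend on $\gamma$ and $\sigma$. In upper bounds they may also depend on $r$ and on the accuracy $\epsilon$ introduced below, and in lower bounds on $M$. They never depend on $\delta$. All $o(\cdot)$ terms refer to $K\to\infty$ and are uniform in $x$, $\delta$ and the schedule.

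## III. Algorithms

Fix $r<\infty$, an accuracy $\epsilon\in(0,1/20]$, and a schedule with $q_1\ge\Lambda^{1/(3r)}$. We add a weak power-law ramp to the DFT profile. Small ripples on the ramp encode the user's direction, and they are too gentle to create a new mode.

The construction uses $\kappa=\epsilon/14$, a small constant $\beta_1\le1/4$, and large constants $C_0\ge10/\kappa^2$ and $C_1$. These are fixed in Appendix A.

**Blocks and codewords.** For each phase $s$, cut $\{1,\dots,K\}$ into consecutive blocks of length $\lceil Ke^{-q_s}\rceil$, the last possibly shorter. There are at most $2e^{q_s}$ blocks, and for $s=r$ they are singletons. Let $m_s=\lceil C_0q_s\rceil$. Give each block $A$ a codeword $c_A\in\{\pm1\}^{m_s}$ such that

$$\Big|\sum_i c_{A,i}\Big|\le\kappa m_s,\qquad |\langle c_A,c_{A'}\rangle|\le\kappa m_s\quad(A\ne A').\tag{3}$$

Such words exist. By Hoeffding's inequality, random words violate (3) with probability at most $8e^{2q_s-\kappa^2m_s/2}<1$.

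**Ripples.** Put $\beta_s=2^{s-r}q_{s-1}/16$ for $s\ge2$. For large $K$, the bands $[\beta_s,2\beta_s]$, $1\le s\le r$, have disjoint interiors. Split band $s$ into $m_s$ cells of length $16\eta_s$, where $\eta_s=\beta_s/(16m_s)$. Let $u_{s,i}$ be the left end of cell $i$.

For each $j$, define a piecewise linear function $\rho_j$ that vanishes outside the bands and at the ends of all cells. At the midpoint $u_{s,i}+8\eta_s$ it equals $\eta_sc_{A,i}$, where $A$ is the phase-$s$ block containing $j$. Both $|\rho_j|$ and its slope are at most $1/8$. Hence

$$F_j(u)=e^{u/2}(1+\rho_j(u))$$

is increasing, with derivative at most $e^{u/2}$.

**Codebook.** For $1\le j,k\le K$, let $d_j(k)=\max\{j-k,\ 2K-16k,\ \sqrt K\}$. Define a ramp $S$ and a tent $B$ by

$$S_{kj}=\mathbf 1\{k\le j\}\,F_j\Big(\log\frac{2K}{d_j(k)}\Big),\qquad B_{kj}=K^{-1/8}\Big(1-\frac{|k-j|}K\Big).$$

The gains of our codebook are

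$$p_k(x)=(1-\epsilon)Kw_k(x)+\frac\epsilon5\sum_{j=1}^K(S_{kj}+B_{kj})\,w_j(x).\tag{4}$$

The term $2K-16k$ places the first band at beam indices that do not depend on the user. The tent preserves unimodality at non-integer directions.

> **Ripple Search**
>
> **Input:** $K$, $\delta$ and the schedule $q$.
>
> **For** $s=1,\dots,r$:
>
> 1. If $s=1$, set $k_s(u)=\lceil K(1-e^{-u})/8\rceil$. Otherwise set $k_s(u)=\max\{1,\lceil\hat x_{s-1}-2Ke^{-u}\rceil\}$.
> 2. Set $n_s=\lceil C_1(q_s+\ell)/(m_s\eta_s^2)\rceil$.
> 3. For each $i\le m_s$ and $t\le n_s$, probe beams $k_s(u_{s,i}+8\eta_s)$ and $k_s(u_{s,i})$ once each. Set $\xi_{i,t}=1$ if the first RSS is larger, and $\xi_{i,t}=-1$ otherwise.
> 4. Choose the phase-$s$ block $A$ that maximizes $\sum_{i,t}c_{A,i}\xi_{i,t}$. Let $\hat x_s$ be its first element.
>
> **Output:** $\hat k=\hat x_r$.

**Remark 2.** Ripple Search only compares pairs of RSS values. The channel parameters enter only through the constants $\beta_1,C_0,C_1$.

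## IV. Analysis

### A. Upper Bound for Ripple Search

**Theorem 1.** *Fix $r<\infty$ and $\epsilon\in(0,1/20]$. Let $K\ge K_0$, and let $q$ be a schedule with $q_1\ge\Lambda^{1/(3r)}$.*

*(a) The functions (4) are the gains of a unimodal codebook. In every direction, its $k$th beam has at least $1-\epsilon$ times the gain of the $k$th DFT beam.*

*(b) Ripple Search uses at most $C\Psi(q)$ slots. For each $x\in X$, with probability at least $1-\delta$,*

$$p_{\hat k}(x)\ge\max\Big\{K/3,\ \max_kp_k(x)-\epsilon K\Big\}.\tag{5}$$

*(c) On the codebook with $r=2$ and $q_1=q_2=\Lambda$, a fully adaptive policy has the same guarantee with $C(\Lambda+\ell)$ slots.*

See Appendix A for the proof. By (5), the output is exactly the best beam whenever that beam leads the others by more than $\epsilon K$.

### B. Lower Bound for All Unimodal Codebooks

**Theorem 2.** *Fix $M\ge1$ and let $K\ge K_0$. Take a codebook of any size for which $k\mapsto p_k(x)$ is $M$-modal at every integer $x\in X$. Suppose a policy with budget $T$ satisfies*

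$$\mathbb P_x\big(p_{\hat k}(x)<\sqrt K\big)\le\delta\quad\text{for every integer }x\in X.$$

*Then $T\ge c(\Lambda+\ell)$. If the policy has $r<\infty$ phases, then $T\ge c\Psi_r$. The constants do not depend on $r$.*

See Appendix B for the proof. The bound $T\ge c\Lambda$ needs more than counting. A slot can distinguish order $\log K$ RSS levels, so counting gives only order $\log K/\log\log K$.

**Corollary 1.** *For fixed $r$, all $K\ge K_0$ and all $\delta\le1/2$,*

$$T_r(K,\delta)=\Theta(\Psi_r),\qquad T_\infty(K,\delta)=\Theta(\Lambda+\ell).$$

*With $\lambda_r=\Lambda^{1/(1-(2/3)^r)}$,*

$$\lambda_r\le\Psi_r\le(1+\ell)\lambda_r,\qquad \ell\Lambda^{2/r}\le\Psi_r\le(\Lambda+\ell)\Lambda^{2/r}.\tag{6}$$

*Proof.* Every schedule satisfies $q_s^3\le\Psi(q)q_{s-1}^2$. By induction, $\Lambda\le\Psi(q)^{1-(2/3)^r}$. The schedule $q_s=\lambda_r^{1-(2/3)^s}$ has $q_s^3/q_{s-1}^2=\lambda_r$ for all $s$. This proves the first pair of bounds in (6). For the second pair, some ratio $q_s/q_{s-1}$ is at least $\Lambda^{1/r}$, and the schedule $q_s=\Lambda^{s/r}$ makes all ratios equal.

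Now take an optimal schedule and replace each $q_s$, $s\ge1$, by $\max\{q_s,\Lambda^{1/(3r)}\}$. Each term of $\Psi(q)$ either does not increase or becomes at most $\Lambda+\ell\Lambda^{2/r}\le2\Psi_r$. Apply Theorem 1 with $\epsilon=1/20$, and Theorem 2 with $M=1$. ∎

Fixing $\delta$ in (6) gives the budgets in the table of Section I. The exponents in that table are the orders of $\ell/T_r(K,\delta)$ as $\delta\to0$.

## V. Comparison with Other Codebooks

Our bounds are asymptotic in $K$ and their constants are not optimized. We therefore compare codebooks analytically and report no simulations.

### A. Comparison with the DFT Codebook and UB3

Consider any unimodal codebook of $K$ beams. By (1), some integer $x\in X$ has $\sum_kp_k(x)\le3K$. The profile has a monotone run of at least $K/2$ terms. If neighbouring gains differ by at least $D$, this run sums to at least $DK(K-2)/8$. Hence $D\le24/(K-2)$, and the gap in the UB3 bound must shrink with $K$.

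For the DFT codebook, the loss is not only in that bound. At an integer direction, a single beam has nonzero gain. Step 1 of Appendix B then gives $T\ge cK\ell/\Lambda^2$ for every policy. The worst-case exponent on this codebook is thus $O(\log^2K/K)$. By Theorem 1(c), giving up 5% of the gain raises it to a constant while keeping unimodality.

### B. Comparison with Codebooks That Are Not Unimodal

The following benchmark adapts coded beam training [8], [9] to our model.

**Proposition 1.** *For $K\ge K_0$, there is a codebook of $K$ beams, not required to be unimodal, on which a one-phase policy with $C(\Lambda+\ell)$ slots achieves (5) with probability at least $1-\delta$ for every $x\in X$.*

See Appendix C for the proof. In contrast, $T_1(K,\delta)=\Theta(\Lambda^2(\Lambda+\ell))$. Up to constants, this codebook achieves in one phase what the best unimodal codebook achieves with unlimited adaptivity.

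## VI. Conclusion and Future Work

For a LOS channel with independent log-normal shadowing, we found the order of the least alignment budget over all unimodal codebooks. An error exponent independent of the array size is attainable, but not with the DFT codebook and not with a fixed number of phases.

Three questions remain. The lower bound covers phase-only arrays, but we have not matched it on them. We have also not matched it uniformly when $r$ grows slowly with $K$. Finally, multipath and temporally correlated shadowing lie outside our analysis and may have different rates.

## VII. Appendix

### A. Proof of Theorem 1

**Step 1: the beams exist.** The definition of $S$ gives, for large $K$ and every $k$,

$$\max_jS_{kj}\le CK^{1/4},\qquad \sum_jS_{kj}\le\tfrac98\sqrt{2K}\,\big(K^{-1/4}+2\sqrt K\big)\le4K.$$

Also $\sum_jB_{kj}\le K$. Each $w_j$ is a nonnegative trigonometric polynomial in $2\pi x/K$, of degree $K-1$ and mean $1/K$. So $p_k$ is a nonnegative trigonometric polynomial of degree at most $K-1$ and mean at most one.

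The Fejér–Riesz theorem states that such a function is the squared modulus, on the unit circle, of a polynomial of degree at most $K-1$. Thus $p_k(x)=|a(x)^Hb_k|^2$ for some $b_k$, and Parseval's identity gives $\|b_k\|_2\le1$. Moreover,

$$0\le p_k(x)-(1-\epsilon)Kw_k(x)\le CK^{1/4}.\tag{7}$$

**Step 2: unimodality.** The derivative of $F_j(\log(2K/d))$ in $d$ has magnitude at most $\sqrt{2K}\,d^{-3/2}$, and $|d_j(k+1)-d_j(k)|\le16$. Including the jump at $j=k$,

$$\sum_j|S_{k+1,j}-S_{kj}|\le CK^{1/4}+C\sqrt K\sum_{i\ge0}\max\{i,\sqrt K\}^{-3/2}\le CK^{1/4}.\tag{8}$$

Fix $x\in X$, and put $j_0=\lfloor x\rfloor$ and $\varsigma=\sin^2\pi x$. Let $k',k''$ be adjacent indices that are both at most $j_0$ or both at least $j_0+1$, with $k'$ closer to $x$. Put $d=|x-k''|\ge1$. We show that $p_{k'}(x)>p_{k''}(x)$.

Cut the indices between $k'$ and $k''$. Call $j$ *near* if it lies on the side of $k'$, and *far* otherwise. Both $j_0$ and $j_0+1$ are near, and every far $j$ has $|x-j|\ge d$. Up to the fixed coefficients in (4), the difference $p_{k'}(x)-p_{k''}(x)$ has three parts.

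- *Tent.* The difference $B_{k'j}-B_{k''j}$ equals $K^{-9/8}$ for near $j$ and $-K^{-9/8}$ for far $j$. By (2), the tent contributes at least $K^{-9/8}/3$.
- *Ramp.* For near $j$ we have $S_{k'j}\ge S_{k''j}$. By (2) and (8), the ramp contributes at least $-C\varsigma K^{1/4}/d^2$.
- *DFT term.* If $d=1$, this term is positive and $\varsigma=0$. Otherwise it equals $K\varsigma(\phi(d-1)-\phi(d))$, where $\phi(t)=(K\sin(\pi t/K))^{-2}$. Differentiation gives $-\phi'(t)\ge ct^{-3}$ on $(0,K/4]$ and $|\phi'(t)|\le Ct^{-3}$ on $(0,3K/4]$.

If $d\le K^{5/7}$, the DFT term is at least $c\varsigma K^{2/7}/d^2$, which covers the ramp's loss. If $d>K^{5/7}$, the ramp and DFT terms together lose at most $C(K^{-33/28}+K^{-8/7})=o(K^{-9/8})$, which the tent covers.

So the gains strictly increase up to $j_0$ and strictly decrease from $j_0+1$. This proves (a).

**Step 3: the probes see the ripples.** Call $\hat x_s$ *accurate* if $|\hat x_s-x|\le Ke^{-q_s/4}$. Suppose that $s=1$ or that $\hat x_{s-1}$ is accurate. We claim that, for $u$ in band $s$ and $k=k_s(u)$,

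$$p_k(x)=\frac\epsilon5e^{u/2}\Big(1+\sum_jw_j(x)\rho_j(u)+o(1/\Lambda)\Big).\tag{9}$$

First consider indices with $|j-x|\le\sqrt K$. If $s=1$, then $k\le K/16$ and $d_j(k)=2K-16k=2Ke^{-u}+O(1)$.

If $s\ge2$, then $\beta_2\le u\le q_{s-1}/8$ and $\beta_2\to\infty$. Hence $k\ge K/8$, $2Ke^{-u}\ge2K^{7/8}$, and

$$d_j(k)=j-k=2Ke^{-u}\big(1+O(e^{-q_{s-1}/8}+K^{-3/8})\big).$$

Since $q_1\ge\Lambda^{1/(3r)}$, both cases give $S_{kj}=F_j(u)(1+o(1/\Lambda))$.

The other indices have total weight $O(K^{-1/2})$ by (2), so their ramp terms contribute $O(K^{-1/4})$. The tent contributes at most $K^{-1/8}$. The DFT term is $O(K^{-3/4})$, because $x-k\ge K^{7/8}$. As $e^{u/2}\ge1$, (9) follows.

Let $\omega_A=\sum_{j\in A}w_j(x)$ and $\bar c_i=\sum_A\omega_Ac_{A,i}$. We have $c/\Lambda\le\eta_s\le1/C_0$. By (9), the logarithms of the two gains compared in cell $i$ differ by

$$\eta_s(4+\bar c_i)+O(\eta_s^2)+o(\eta_s),\tag{10}$$

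where the constant in $O(\eta_s^2)$ is absolute.

**Step 4: decoding.** Let $g(y,y')=\mathbb E\operatorname{sgn}(Y-Y')$ for independent probes with $\log(\gamma p)=y$ and $\log(\gamma p')=y'$. This function is the Gaussian smoothing of

$$g_0(y,y')=\mathbb E\operatorname{sgn}\big(|e^{y/2}+Z|-|e^{y'/2}+Z'|\big).$$

Since $g_0$ is bounded, $g$ has bounded second derivatives. Also $g(y,y)=0$. Therefore $g(y+z,y)=\alpha(y)z+O(z^2)$ uniformly in $y$, with $\alpha$ continuous.

The function $g_0$ is nondecreasing and nonconstant in $y$, so $\alpha(y)>0$. For independent $\chi,\chi'\sim N(0,\sigma^2)$, dominated convergence gives, as $y\to\infty$,

$$\alpha(y)=\sigma^{-2}\,\mathbb E[\chi\,g_0(y+\chi,y+\chi')]\ \longrightarrow\ \alpha_\infty:=\sigma^{-2}\,\mathbb E[\chi\operatorname{sgn}(\chi-\chi')]>0.$$

By (9), the probe at the left end of a cell has $y=\log(\gamma\epsilon/5)+u_{s,i}/2+o(1)$. Put $\alpha_1=\alpha(\log(\gamma\epsilon/5))$, and $\alpha_s=\alpha_\infty$ for $s\ge2$. Choose $\beta_1$ small, then $C_0$ large, and then $K_0$ large. By (10),

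$$\Big|\frac{\mathbb E\,\xi_{i,t}}{\alpha_s\eta_s}-4-\bar c_i\Big|\le\kappa.$$

Divide the score of each block $A$ by $\alpha_s\eta_sm_sn_s$. By (3), its mean is within $6\kappa$ of $\omega_A$. Given the earlier phases, the signs are independent. By Hoeffding's inequality, all normalized scores are within $\kappa$ of their means, except with probability at most

$$4e^{q_s}\exp\big(-\kappa^2\alpha_s^2\eta_s^2m_sn_s/2\big)\le\delta/r$$

for large $C_1$. Outside this event, the chosen block satisfies

$$\omega_{\hat A}\ge\max_A\omega_A-14\kappa\ge4/\pi^2-\epsilon>1/3.$$

By (2), it contains $j_0$ or $j_0+1$. Thus $|\hat x_s-x|\le2Ke^{-q_s}$, and $\hat x_s$ is accurate.

By induction, all phases succeed with probability at least $1-\delta$. The last phase gives $w_{\hat k}(x)\ge\max_jw_j(x)-\epsilon$. Now (5) follows from (7) and $(1-\epsilon)(4/\pi^2-\epsilon)>1/3$.

Finally, $\eta_s\ge cq_{s-1}/q_s$, so the number of slots is $\sum_s2m_sn_s\le C\Psi(q)$. This proves (b).

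**Step 5: unlimited adaptivity.** Put $W=\lceil K^{2/3}\rceil$. If $k\le x$, then (2) and (4) give $p_k(x)\ge\frac\epsilon5\cdot\frac78\cdot\frac23>\epsilon/10$. If $k\ge x+W$, they give

$$p_k(x)\le C\big(K/W^2+K^{1/4}/W+K^{-1/8}\big)=o(1).$$

The probability of $Y>1$ is strictly increasing in the gain. So a constant number of slots answers the question "is $k\le x$?" with error at most $1/20$, unless $x<k<x+W$.

When all questions are this reliable, the search of [15] locates $x$ among at most $K$ sorted keys with $C(\Lambda+\ell)$ questions and error at most $\delta/4$. We recall why. Extend each leaf of a balanced search tree by an infinite path. At each node, test both ends of its interval. Move up if a test fails, and otherwise move down, using a third question to choose the child. Each move goes toward the far end of the correct path with probability at least $0.85$. The Azuma–Hoeffding inequality gives the claim.

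Run this search once on the even multiples of $W$ and once on the odd multiples. At least one run has no key in $(x,x+W)$. Except with probability $\delta/4$, that run returns a key $y$ with $y\le x<y+2W$.

Check each candidate $y$ by repeating the questions at $y$ and at $y+3W$, each $C\ell$ times. Accept it if both beams exist and the majority answers are "yes" and "no", respectively. Except with probability $\delta/4$, all reliable questions get the correct majority. The correct candidate is then accepted, and every accepted candidate has $|y-x|\le3W\le K^{3/4}$.

Such a candidate is accurate for $q_1=\Lambda$. Use it as $\hat x_1$ and run phase 2 of Ripple Search. That phase costs $C(\Lambda+\ell)$ slots and fails with probability at most $\delta/2$. This proves (c). ∎

### B. Proof of Theorem 2

Call $\theta=\log(1+\sqrt{\gamma p})$ the *level* of a gain $p$, and let $\nu_\theta$ be the law of the RSS at that level. We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence and $\mathsf H$ for entropy. On $\mathbb R^n$ we use the norm $\|f\|^2=n^{-1}\sum_tf_t^2$.

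**Lemma 1.** *If $0\le\theta\le\theta'$, then $D(\nu_\theta\|\nu_{\theta'})\le C(\theta'-\theta)^2$.*

*Proof.* Let $a=e^\theta-1$ and $a'=e^{\theta'}-1$.

If $a\ge1$, apply data processing to the Gaussian variables $\log(a\sqrt G)$ and $\log(a'\sqrt G)$. The divergence is at most $2\sigma^{-2}\log^2(a'/a)\le8\sigma^{-2}(\theta'-\theta)^2$.

If $a'\le2$, reveal $G$ and the complex signal. The divergence is at most $(a'-a)^2\,\mathbb EG\le9(\theta'-\theta)^2\,\mathbb EG$.

In the remaining case, $a<1$ and $a'>2$, so $\theta'-\theta\ge\frac12\log a'$. The event $a'\sqrt G\le1$ has probability $\pi_0\ge\exp(-C\log^2a')$. Let $\tilde\nu$ be the RSS law at level $\theta'$ conditioned on this event. Then $\nu_{\theta'}\ge\pi_0\tilde\nu$, and convexity of the divergence gives $D(\nu_\theta\|\tilde\nu)\le\mathbb EG+1$. Hence $D(\nu_\theta\|\nu_{\theta'})\le\log(1/\pi_0)+\mathbb EG+1\le C\log^2a'$. ∎

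A *bracket* of width $\zeta$ is a set $\{f:f^-\le f\le f^+\}$ with $\|f^+-f^-\|\le\zeta$. We use [13, Theorem 2.7.5]: for every probability measure $\mu$ on $\mathbb R$ and every $\zeta>0$, the monotone functions into $[0,1]$ are covered by at most $e^{C/\zeta}$ brackets of $L_2(\mu)$-width $\zeta$, with $C$ universal.

**Lemma 2.** *Let $n,R,L\ge1$ be integers and let $\zeta>0$. The $M$-modal vectors $f\in[0,R+L]^n$ with $n^{-1}\sum_te^{f_t}\le e^R$ are covered by at most $\exp(C(R/\zeta+L^2))$ brackets of width $\zeta$ with nonnegative ends.*

*Proof.* Each such $f$ is a sum of at most $M$ unimodal vectors satisfying the same bounds, so we may take $M=1$. A unimodal vector in $[0,1]^n$ is a difference of two nondecreasing vectors in $[0,1]^n$. The cited bound therefore holds for unimodal vectors too, with a larger constant.

Decompose $f$ into unimodal layers:

$$f=\min\{f,R\}+\sum_{i=1}^Lf^{(i)},\qquad f^{(i)}=\min\{(f-R-i+1)_+,1\}.$$

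The first term needs at most $e^{CR/\zeta}$ brackets of width $\zeta$.

The support of $f^{(i)}$ is an interval of at most $n_i=\lfloor ne^{1-i}\rfloor$ points. If $n_i=0$, the layer vanishes. Otherwise cut the coordinates into at most $e^{i+1}$ runs of length $n_i$, the last possibly shorter. The support lies within at most two adjacent runs.

On those runs, use brackets of width $\zeta e^{i/4}$ in their own normalized norm. These have width at most $3\zeta e^{-i/4}$ on all $n$ coordinates. Counting the choice of runs, the layer needs at most $\exp(i+1+Ce^{-i/4}/\zeta)$ brackets.

Add the brackets of all layers, rescale $\zeta$ by a constant, and replace negative entries of the ends by zero. ∎

**Preliminaries.** Let the direction $V$ be uniform on the integers of $X$. There are at least $K/3$ of them, so (1) gives

$$\mathbb E\,p_k(V)\le3\quad\text{for every fixed }k.\tag{11}$$

By fixing the policy's random seed, we may assume that it is deterministic and has average error at most $\delta$. Let $\mathbf Y$ be its observations, and let $P$ be the law of $(V,\mathbf Y)$.

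We will use other laws $Q$ under which $V$ is still uniform. For each of them, the Donsker–Varadhan inequality gives

$$\mathbb E_Q\,h(V,\mathbf Y)\le I_Q(V;\mathbf Y)+\log\sup_{\mathbf y}\mathbb E\,e^{h(V,\mathbf y)}.\tag{12}$$

The same holds for the observations of the first few phases. We claim that

$$D(Q\|P)\le0.4\,\ell\quad\Longrightarrow\quad I_Q(V;\mathbf Y)\ge\Lambda/30.\tag{13}$$

If the error probability under $Q$ were at least $0.9$, data processing would give $D(Q\|P)\ge0.9\ell-0.33>0.4\ell$. So $p_{\hat k}(V)\ge\sqrt K$ with $Q$-probability above $0.1$. Apply (12) to $h=\log(1+p_{\hat k}(V))$ and use (11). This gives $\Lambda/20\le I_Q(V;\mathbf Y)+\log4$, which proves (13) for large $K$.

We also use the standard fact that a conditional mutual information is at most the expected divergence to any reference law determined by the conditioning variables.

**Step 1: $T\ge c\ell$.** Let $Q$ generate every observation at level zero. Then $I_Q(V;\mathbf Y)=0$, and the probed beams are independent of $V$. Let $\theta_t$ be the true level of beam $k_t$ in direction $V$. By (13), Lemma 1 and (11),

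$$0.4\,\ell<D(Q\|P)\le C\,\mathbb E_Q\sum_t\theta_t^2\le3C\gamma T.$$

For the DFT codebook, $\mathbb E_Q\theta_t^2\le(3/K)\log^2(1+\sqrt{\gamma K})$. This gives the bound used in Section V-A.

**Step 2: $T\ge c\Lambda$.** Work under $P$, and pad the policy to exactly $T$ slots. Put $U_t=\lceil\theta_t\rceil$ and $\mathcal G_t=(U_1,Y_1,\dots,U_t,Y_t)$. The chain rule and Lemma 1, with reference law $\nu_{U_t}$, give

$$I(V;\mathbf Y)\le I(V;\mathcal G_T)\le\sum_t\mathsf H(U_t\mid\mathcal G_{t-1})+CT.$$

Keep the values $U_t$ in a list sorted by beam index, with ties broken by time and a zero at each end. When $U_t$ is inserted, its neighbours $N_t,N'_t$ are determined by $\mathcal G_{t-1}$. Put $e_t=\min\{|U_t-N_t|,|U_t-N'_t|\}$.

Take the equal mixture of the two laws on $z\in\mathbb Z$ proportional to $e^{-\sqrt{|z-N_t|}}$ and $e^{-\sqrt{|z-N'_t|}}$. Bounding entropy by cross-entropy against this mixture gives

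$$\mathsf H(U_t\mid\mathcal G_{t-1})\le C+\mathbb E\sqrt{e_t}.$$

By $M$-modality, the final list has total variation at most $\Gamma=2M\lceil\log(1+\sqrt{\gamma K})\rceil\le C\Lambda$.

For $z>0$, let $\Phi_z$ be the sum of $\min\{|U-U'|,z\}$ over adjacent entries of the list. By the triangle inequality, no insertion decreases $\Phi_z$. An insertion with $e_t\ge z$ increases it by at least $z$. Since $\Phi_z\le\Gamma$, at most $\Gamma/z$ slots have $e_t\ge z$.

The $i$th largest $e_t$ is therefore at most $\Gamma/i$, and $\sum_t\sqrt{e_t}\le2\sqrt{T\Gamma}$. By (13) with $Q=P$,

$$\Lambda/30\le CT+C\sqrt{T\Lambda}.$$

Hence $T\ge c\Lambda$. With Step 1, this proves the first claim of the theorem.

**Step 3: a rounded channel.** Now let the policy have $r$ phases. Put $\zeta=c_0\sqrt{\ell/T}$ and $L=\lceil2\log(1/\zeta)\rceil$. By Step 1, $\zeta\le1/2$ for a small enough constant $c_0$.

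We define $Q$ phase by phase. Suppose the policy requests $n\ge1$ probes. Sorted by beam index, their true levels form an $M$-modal vector $\theta$. Set

$$R=1+\Big\lfloor\log\Big(\frac1n\sum_te^{\theta_t}\Big)\Big\rfloor,\qquad f=\min\{\theta,R+L\}.$$

Since $z^2\le e^z$ for $z\ge0$, we have $\|\theta-f\|^2\le e^{-L}\le\zeta^2$. Fix a cover from Lemma 2 for each $n$ and $R$, and let $f^-$ be the lower end of the first bracket containing $f$. Under $Q$, the observations of this phase are drawn independently at the levels $f^-$.

We have $f^-\le\theta$ and $\|\theta-f^-\|\le2\zeta$. By Lemma 1 and the chain rule, $D(Q\|P)\le CT\zeta^2\le0.4\ell$ for small $c_0$.

Let $\mathbf Y_s$ be the observations of the first $s$ phases, and put $J_s=1+I_Q(V;\mathbf Y_s)$. By (13) and Step 2,

$$1=J_0\le J_1\le\dots\le J_r,\qquad \Lambda/30\le J_r\le1+\Lambda\le CT.\tag{14}$$

**Step 4: the information in one phase.** Fix a phase $s$, and write $J=J_{s-1}$. An empty phase carries no information, and for it we set $R=1$.

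For a fixed history, the list of beams is fixed. By (11), the mean of $n^{-1}\sum_te^{\theta_t}$ over a uniform direction is then at most $1+\sqrt{3\gamma}$. So (12) gives $\mathbb E_QR\le CJ$. Cross-entropy against the law $2^{-R}$ gives $\mathsf H(R\mid\mathbf Y_{s-1})\le CJ$.

Given $\mathbf Y_{s-1}$ and $f^-$, the new observations are independent of $V$. By Lemma 2 and $L^2\le C/\zeta$,

$$J_s\le J+\mathsf H(R,f^-\mid\mathbf Y_{s-1})\le CJ/\zeta\le CJ\sqrt{T/\ell}.\tag{15}$$

We next show that

$$J_s\le C(TJ^2)^{1/3}.\tag{16}$$

Put $\zeta'=(J/T)^{1/3}$. If $\zeta'\le\zeta$, then (16) follows from (15).

Otherwise, fix covers of width $\zeta'$ from Lemma 2, and let $f^+$ be the upper end of the first bracket containing $f$. Then $f^-\le f\le f^+$ and $\|f^+-f^-\|\le2\zeta'$. Reveal $(R,f^+)$, and use the product law with levels $f^+$ as the reference. Lemmas 1 and 2 give

$$J_s-J\le\mathsf H(R,f^+\mid\mathbf Y_{s-1})+CT\zeta'^2\le C\big(J+J/\zeta'+L^2+T\zeta'^2\big).$$

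Here $L^2\le C\zeta^{-2/3}\le CT^{1/3}$, and $J\le CT$ by (14). Every term is thus $O((TJ^2)^{1/3})$, which proves (16).

**Step 5: conclusion.** Together, (15) and (16) give

$$(J_s/J_{s-1})^2(J_s+\ell)\le CT,\qquad 1\le s\le r.$$

Set $q_0=1$ and $q_s=\min\{\Lambda,30J_s\}$ for $s\ge1$. By (14), this is a schedule. It satisfies $q_s\le30J_s$ and $q_s/q_{s-1}\le30J_s/J_{s-1}$. Hence $\Psi_r\le\Psi(q)\le CT$, and no constant has depended on $r$. ∎

### C. Proof of Proposition 1

Take singleton blocks, with codewords of length $m=\lceil C_0\Lambda\rceil$ satisfying (3). Let $\eta>0$ be a small constant. In (4), set $S_{kj}=1+\eta c_{j,k}$ for $k\le m$ and $S_{kj}=1$ for $k>m$. The beams exist and satisfy (7), as in Step 1 of Appendix A.

For $x\in X$ and $i\le m$, we have $p_i(x)=\frac\epsilon5(1+\eta\bar c_i+o(1))$ and $p_{m+1}(x)=\frac\epsilon5(1+o(1))$. Compare each beam $i\le m$ with beam $m+1$. Then (10) holds without the offset $4$. Step 4 of Appendix A gives (5) with $O(m+\eta^{-2}(\Lambda+\ell))=O(\Lambda+\ell)$ slots. ∎

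## References

[1] D. Ghosh, H. Rahman, M. K. Hanawal and N. Zlatanov, "UB3: Best beam identification in millimeter wave systems via pure exploration unimodal bandits," arXiv:2301.03456, 2023.

[2] M. Hashemi, A. Sabharwal, C. E. Koksal and N. B. Shroff, "Efficient beam alignment in millimeter wave systems using contextual bandits," *IEEE INFOCOM*, 2018.

[3] W. Wu, N. Cheng, N. Zhang, P. Yang, W. Zhuang and X. Shen, "Fast mmWave beam alignment via correlated bandit learning," *IEEE Trans. Wireless Commun.*, 2019.

[4] D. Ghosh, M. K. Hanawal and N. Zlatanov, "Fixed budget best arm identification in unimodal bandits," *Trans. Mach. Learn. Res.*, 2024.

[5] R. Poiani, M. Jourdan, E. Kaufmann and R. Degenne, "Best-arm identification in unimodal bandits," *AISTATS*, 2025.

[6] K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif and K.-S. Jun, "Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors," *ICML*, 2026.

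[7] S.-E. Chiu, N. Ronquillo and T. Javidi, "Active learning and CSI acquisition for mmWave initial alignment," *IEEE J. Sel. Areas Commun.*, 2019.

[8] H. Hassanieh, O. Abari, M. Rodriguez, M. Abdelghany, D. Katabi and P. Indyk, "Fast millimeter wave beam alignment," *ACM SIGCOMM*, 2018.

[9] Y. Shabara, C. E. Koksal and E. Ekici, "Linear block coding for efficient beam discovery in millimeter wave communication networks," *IEEE INFOCOM*, 2018.

[10] A. Khalili, S. Shahsavari, M. A. Khojastepour and E. Erkip, "On optimal multi-user beam alignment in millimeter wave wireless systems," arXiv:2001.06595, 2020.

[11] A. Khalili, S. Shahsavari, M. A. Khojastepour and E. Erkip, "Optimal single-user interactive beam alignment with feedback delay," arXiv:2201.05751, 2022.

[12] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," *ACM-SIAM SODA*, 2013.

[13] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

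[14] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, 1999.

[15] U. Feige, P. Raghavan, D. Peleg and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, 1994.
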